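# The Size of Concave Envelopes for Mixed-Integer Fractional Programs with Indicator Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi-perspective cuts convexify a fractional objective one term, or one group of terms, at a time. We ask how large a convex formulation must be to convexify the whole objective. We consider a sum of k ratios, built from non-negative univariate terms that are concave in the numerators and affine in the denominators. The n indicator variables select a path in an acyclic digraph, which covers multiple-choice constraints.

For fixed k, we construct a perspective formulation that exceeds the concave envelope by at most ε times the maximum of the objective. Its size grows like $\varepsilon^{-k-1/2}$, and like $\varepsilon^{-k}$ when there are no continuous variables. The grids used by known approximation schemes grow like $\varepsilon^{-2k}$. We prove that, in the mixed-integer case, no formulation of size polynomial in n has an exponent below k, even if it uses semidefinite constraints and arbitrary convex constraints of bounded dimension. If the denominators involve only the indicator variables, have integer coefficients and are at most U, the exact envelope has a formulation of size $O(nU^{2k})$, and the exponent 2k is best possible.

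**Keywords:** fractional programming, mixed-integer nonlinear programming, perspective functions, extended formulations

## 1 Introduction

Consider an acyclic digraph with a source, a sink and n arcs. Every arc lies on a source–sink path, and every such path has at most b arcs. Arc j carries an *indicator variable* $x_j$, a continuous variable $y_j$ and a compact interval $C_j$. Let X be the set of pairs $(x,y)$ in which x is the incidence vector of a source–sink path and $y_j\in x_jC_j$ for all j. When the digraph is a series of bundles of parallel arcs, X is defined by multiple-choice constraints. We study the function

$$F(x,y)=\sum_{h=1}^k\frac{f_h(x,y)}{g_h(x,y)},\qquad f_h=\sum_{j:x_j=1}f_{hj}(y_j),\qquad g_h=\sigma_h+\sum_{j:x_j=1}g_{hj}(y_j). \tag{1}$$

Here $\sigma_h>0$, each $f_{hj}$ is continuous and concave, each $g_{hj}$ is affine, and both are non-negative on $C_j$. We write $F^*$ for the maximum of F over X, and assume that it is positive. An instance is *pure* if every $C_j$ is a single point.

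Letchford, Ni & Zhong [13] met the case $k=1$ when maximising the energy efficiency of a wireless system. They introduce a variable t for the reciprocal of the denominator, let it range over an interval, and find the concave envelope of each resulting "bi-perspective" term. Their cuts do not use the fact that t is determined by the other variables. The strongest relaxation of the objective, which does use it, is the concave envelope $\hat F$ of F over $\operatorname{conv}X$. We determine, almost exactly, how the cost of this relaxation depends on the accuracy required. For fixed k, the results are the following.

1. The envelope can be approximated to within $\varepsilon F^*$ by a formulation of size $O(n\Lambda^k(b/\varepsilon)^{k+1/2})$, where Λ is logarithmic in the range of the denominators. For pure instances, the formulation is linear and the exponent is k (Theorem 1).
2. For every $\delta>0$, some instances with $n\le\varepsilon^{-\delta}$ require size $\varepsilon^{-k+\delta}$. For pure instances with $f_{hj}=g_{hj}$, the optimal exponent is exactly $k/2$ (Theorem 3).
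3. If the $\sigma_h$ and $g_{hj}$ are integer constants and all denominators are at most U, the exact envelope has a formulation of size $O(nU^{2k})$. Some instances with $n\le U^\delta$ require size $U^{2k}$, up to a polylogarithmic factor (Theorem 2).

The lower bounds are unconditional. They apply to semidefinite formulations, and they charge only one unit for a whole infinite family of perspective cuts.

The first result rests on a new way to turn a dynamic program into a formulation. We track the running numerators and denominators on a coarse grid, but we let them start from a point that depends on the solution. This reduces the error from first order to second order in the grid spacing.

Section 2 discusses earlier work, and Section 3 contains the formulations. Section 4 proves an auxiliary bound, from which Section 5 derives the lower bounds. Section 6 returns to the wireless application, and Section 7 lists what remains open.

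## 2 Literature Review

Three lines of work are relevant: convexification (Subsection 2.1), discretisation (Subsection 2.2) and lower bounds on formulations (Subsection 2.3).

### 2.1 Convexification

If f is concave, the *perspective constraint* $r\le xf(y/x)$ is convex, and it can be enforced by the cuts of Frangioni & Gentile [6]. The cuts in [13] extend these to the case of a second scaling variable.

He, Liu & Tawarmalani [8] show that a single ratio is easy to convexify in the space of the scaled variables, provided that the underlying set is. They also explain that separation becomes NP-hard, already over $\{0,1\}^n$, when the original variables are kept. For that case they give hierarchies of relaxations, which reach the convex hull at exponential size.

### 2.2 Discretisation

Dynamic programs give network flow formulations [15]. Marcucci et al. [14] attach continuous vectors to such flows by means of perspective functions, and we use constraints of their type.

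The approximation schemes for sums of k ratios over discrete sets in [5, 16] round all 2k numerators and denominators. Their grids have order $\varepsilon^{-2k}$ points. Over *convex* sets, a spacing of order $\sqrt\varepsilon$ is known to suffice for some low-rank nonconvex objectives [21]. That argument optimises exactly over each cell, which is itself a knapsack-type problem in our setting.

Our analysis uses the double regularisation of Lasry & Lions [11]. The idea of using it to smooth the solutions of a Bellman inequality comes from Bernard's work on Hamilton–Jacobi equations [3, 4].

### 2.3 Lower bounds on formulations

Conic formulations correspond to factorisations of slack matrices [7]. Lee, Raghavendra & Steurer [12] derived semidefinite lower bounds from lower bounds for sums of squares, and exponential bounds have since been obtained [9, 18, 22]. Kwan, Sauermann & Zhao [10] found low-dimensional polytopes whose *linear* formulations are almost as large as their vertex sets. We need a semidefinite bound of that strength, with the precise exponent. We prove one in Section 4, following the scheme of [12].

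Knapsack polytopes have no polynomial linear formulations [2, 19]. Our use of the digits of a sum to keep copies of a variable consistent is adapted from Abboud et al. [1].

## 3 Formulations for the Concave Envelope

Subsection 3.1 fixes the terminology. The approximate formulation is described in Subsection 3.2 and analysed in Subsection 3.3. Subsection 3.4 treats integer denominators.

### 3.1 Preliminaries

Fix an integer $d\ge3$.

**Definition 1** *A* formulation *of a set E is a system, possibly with extra variables, whose feasible set projects onto E. It consists of linear equations and of constraints that place an affine image of the variables either in a closed convex subset of $\mathbb R^d$ or in a positive semidefinite (psd) cone. Its* size *is the number of constraints of the first kind plus the sum of the orders of the psd cones.*

A linear inequality, an exponential cone and a univariate perspective constraint each have size one. Coefficients may be arbitrary real numbers. In our constructions, the numbers of variables and equations are of the same order as the size.

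**Definition 2** *An* ε-formulation *is a formulation of a set that contains the hypograph of $\hat F$ and is contained in the hypograph of $\hat F+\varepsilon F^*$, both taken over $\operatorname{conv}X$. It is* exact *if $\varepsilon=0$.*

Let Λ be the least integer such that $g_h<2^\Lambda\sigma_h$ on X for all h. Let $\rho\le2k$ be the dimension of the span of the vectors $(f_{1j}(y),\dots,f_{kj}(y),g_{1j}(y),\dots,g_{kj}(y))$, over all j and all $y\in C_j$.

Call a real function ψ on a Euclidean space *L-semiconvex* if $\psi+L|\cdot|^2$ is convex. Translations and finite-valued suprema preserve this property. Call ψ *L-smooth* if both ψ and $-\psi$ are L-semiconvex. In that case ψ is differentiable, and

$$|\psi(\theta)-\psi(\bar\theta)-\nabla\psi(\bar\theta)\cdot(\theta-\bar\theta)|\le L|\theta-\bar\theta|^2. \tag{2}$$

The next lemma is standard [11].

**Lemma 1** *If ψ is L-semiconvex, then $\theta\mapsto\min_\eta\{\psi(\eta)+2L|\eta-\theta|^2\}$ is 2L-smooth.*

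**Proof.** The minimand is strongly convex in η, so the minimum exists. Subtracting $2L|\theta|^2$ makes the minimand affine in θ, and so makes the minimum concave. Adding $2L|\theta|^2$ turns the minimand into $(\psi(\eta)+L|\eta|^2)+L|\eta-2\theta|^2$. This is jointly convex, so its minimum over η is convex. □

### 3.2 A formulation with a free starting point

Divide the numerators by $F^*$, so that $F^*=1$. Choose an infinitely differentiable $\chi:\mathbb R^k\times\mathbb R^k\to[0,1]$ that equals 1 on $[0,2]^k\times[1,2]^k$ and has compact support inside $\{(r,p):p>0\}$. Put

$$\Phi_0(r,p)=\chi(r,p)\sum_{h}r_h/p_h .$$

Choose $L\ge1$, depending only on k, such that $\Phi_0$ is L-semiconvex and $|\nabla\Phi_0|\le4L$.

A *scale* is a vector G with $G_h\in\{\sigma_h,2\sigma_h,\dots,2^{\Lambda-1}\sigma_h\}$ for all h. There are $\Lambda^k$ scales. For a given scale, which we omit from the notation, let

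$$s_j(y)=\big((f_{hj}(y)/G_h)_h,\ (g_{hj}(y)/G_h)_h\big).$$

These vectors span a space $\mathcal E$ of dimension ρ. On $\mathcal E$, define $\Phi(s)=\Phi_0\big(s+(0,(\sigma_h/G_h)_h)\big)$. Also define the compact convex set

$$S_j=\{(y,(r,p))\in C_j\times\mathcal E:\ 0\le G_hr_h\le f_{hj}(y),\ G_hp_h=g_{hj}(y)\ \text{ for all } h\}.$$

If $(x,y)\in X$ and $(y_j,s^j)\in S_j$ for every arc of the path, then

$$\Phi\Big(\sum_{j:x_j=1}s^j\Big)\le F(x,y). \tag{3}$$

Suppose that $s^j=s_j(y_j)$ and that the scale satisfies $G_h\le g_h(x,y)<2G_h$ for all h. Then $f_h/G_h\le2$, so (3) holds with equality, and all partial sums of the $s^j$ lie in $[0,2]^{2k}$.

We now split Φ into a reward at the start of the path and a reward at its end:

$$A(\theta)=-2L|\theta|^2,\qquad B(\theta)=\min_{\eta\in\mathcal E}\{\Phi(\eta)+2L|\eta-\theta|^2\}.$$

Both are 2L-smooth, and B is bounded above.

**Lemma 2** *For all $\theta,s\in\mathcal E$ we have $A(\theta)+B(\theta+s)\le\Phi(s)$. Equality holds when $\theta=\nabla\Phi(s)/(4L)$.*

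**Proof.** Take $\eta=s$ in the definition of $B(\theta+s)$. For the stated θ, this η is a stationary point of the convex minimand. □

Tile $\mathcal E$ with closed cubes of side $\Delta\le1$. The *cells* are the cubes that meet the ball of radius $1+2\sqrt{2k}$ about the origin. For a function ψ and a cell c, let $\psi^c$ be the affine function tangent to ψ at the centre of c. By (2), every 4L-smooth ψ satisfies

$$|\psi-\psi^c|\le\tau:=L\rho\Delta^2\quad\text{on } c. \tag{4}$$

We build a network with a node $(G,v,c)$ for each scale G, each node v of the digraph and each cell c. For an arc $j=(v,v')$, we add a *copy* e from $(G,v,c)$ to $(G,v',c')$ whenever $c'$ meets $c+s_j(y)$ for some $y\in C_j$. The copy has a flow $\varphi_e\ge0$, a scalar $y_e$ and vectors $u_e,u'_e\in\mathcal E$, subject to

$$u_e\in\varphi_ec,\qquad u'_e\in\varphi_ec',\qquad (y_e,\,u'_e-u_e)\in\varphi_eS_j. \tag{5}$$

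These are linear constraints together with k perspective constraints. At every node $(G,v,c)$ for which v is neither the source nor the sink, we impose

$$\sum_{e\text{ entering}}(\varphi_e,u'_e)=\sum_{e\text{ leaving}}(\varphi_e,u_e). \tag{6}$$

Call a copy *initial* if its arc leaves the source, and *final* if its arc enters the sink. The flows on the initial copies must sum to 1. The variables $x_j$ and $y_j$ are the sums of $\varphi_e$ and $y_e$ over the copies of j. Lastly, we impose

$$z\le\sum_{e\text{ initial}}\varphi_eA^c(u_e/\varphi_e)+\sum_{e\text{ final}}\varphi_eB^{c'}(u'_e/\varphi_e)+2\tau, \tag{7}$$

where c and $c'$ are the cells at the tail and head of e. This is linear, since $A^c$ and $B^{c'}$ are affine.

The following example shows why the usual starting point will not do.

**Example 1** Let $\Phi(s)=-s^2$ on the real line. Suppose that a step of size 0 is followed by a choice between steps $+1$ and $-1$, so that the true value is $-1$. Force the walk to start at 0, and collect Φ at the end. If $[-\Delta/2,\Delta/2]$ is a cell, then (6) lets half of the flow step down from $\Delta/2$ and half step up from $-\Delta/2$. The value is $-(1-\Delta/2)^2$, so the error has order Δ.

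### 3.3 Second-order accuracy

With a free starting point, optimality can be certified by smooth potentials.

**Proposition 1** *Fix a scale and weights $w,w'\in\mathbb R^n$. Let* opt *be the maximum of $w\cdot x+w'\cdot y+F(x,y)$ over X. There are 4L-smooth functions $\Psi_v$ on $\mathcal E$, one for each node v, such that*

$$\Psi_v(\theta)\ge w_j+w'_jy+\Psi_{v'}(\theta+s)\qquad\big(j=(v,v'),\ (y,s)\in S_j,\ \theta\in\mathcal E\big), \tag{8}$$

$$\Psi_{\rm source}+A\le{\rm opt},\qquad \Psi_{\rm sink}\ge B. \tag{9}$$

**Proof.** Let $V_v(\theta)$ be the maximum of $\sum_j(w_j+w'_jy_j)+B(\theta+\sum_js^j)$, over all paths from v to the sink and all choices $(y_j,s^j)\in S_j$ along the path. Each $V_v$ is bounded above and 2L-semiconvex. These functions satisfy (8), and $V_{\rm sink}=B$. By Lemma 2 and (3),

$$V_{\rm source}(\zeta)\le{\rm opt}+2L|\zeta|^2 .$$

The $V_v$ may have kinks. To remove them, define

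$$W_v(\eta)=\sup_\zeta\{V_v(\zeta)-4L|\zeta-\eta|^2\},\qquad\Psi_v(\theta)=\min_\eta\{W_v(\eta)+4L|\eta-\theta|^2\}.$$

Substituting $\zeta=\eta+t$ shows that $W_v$ is a supremum of translates of $V_v$ minus constants. So $W_v$ is finite and 2L-semiconvex, and $\Psi_v$ is 4L-smooth by Lemma 1. Both operations are monotone, and both commute with translations and with adding constants. They therefore preserve (8).

Taking $\zeta=\theta$ gives $\Psi_v\ge V_v$, so $\Psi_{\rm sink}\ge B$. At the source,

$$W_{\rm source}(\eta)\le{\rm opt}+\sup_\zeta\{2L|\zeta|^2-4L|\zeta-\eta|^2\}={\rm opt}+4L|\eta|^2 .$$

Taking $\eta=\theta/2$ gives $\Psi_{\rm source}(\theta)\le{\rm opt}+2L|\theta|^2$, as required. □

**Theorem 1** *Let $0<\varepsilon\le1$. Every instance of (1) has an ε-formulation, made of linear and perspective constraints, of size*

$$O\big(n\Lambda^k(b/\varepsilon)^{(\rho+1)/2}\big).$$

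*Every pure instance has a linear ε-formulation of size $O(n\Lambda^k(b/\varepsilon)^{\rho/2})$. Here $\rho\le2k$, and the implied constants depend only on k.*

**Proof.** Use the system of Subsection 3.2 with $\Delta=\sqrt{\varepsilon/(8bL\rho)}$, so that $8b\tau=\varepsilon$.

*Validity.* Let $(x,y)\in X$. Choose the scale with $G_h\le g_h<2G_h$, and let s be the sum of the $s_j(y_j)$ along the path. Start at $\nabla\Phi(s)/(4L)$, which has norm at most 1, and add the $s_j(y_j)$ in order. Each point visited lies in a cell. Choose one such cell for each point, and send a unit of flow along the corresponding copies. By (4), Lemma 2 and the equality case of (3), the right-hand side of (7) is at least $F(x,y)$. The feasible set is convex, so its projection contains the hypograph of $\hat F$.

*Accuracy.* Take any feasible solution. Then x is a unit flow and $y_j\in x_jC_j$ for all j, so $(x,y)\in\operatorname{conv}X$. Fix $w,w'$, and take the potentials of Proposition 1 for each scale. For a copy e of $j=(v,v')$ with $\varphi_e>0$, conditions (4), (5) and (8) give

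$$w_j\varphi_e+w'_jy_e\le\varphi_e\Psi_v^c(u_e/\varphi_e)-\varphi_e\Psi_{v'}^{c'}(u'_e/\varphi_e)+2\tau\varphi_e .$$

All variables of a copy with $\varphi_e=0$ vanish. Sum over the copies. Since $\Psi_v^c$ is affine, the terms at the internal nodes cancel by (6). Since $\sum_e\varphi_e\le b$, we obtain

$$w\cdot x+w'\cdot y\le\sum_{e\text{ initial}}\varphi_e\Psi^c_{\rm source}(u_e/\varphi_e)-\sum_{e\text{ final}}\varphi_e\Psi^{c'}_{\rm sink}(u'_e/\varphi_e)+2b\tau .$$

By (4) and (9), we have $\Psi^c_{\rm source}+A^c\le{\rm opt}+2\tau$ on c, and $B^{c'}-\Psi^{c'}_{\rm sink}\le2\tau$ on $c'$. Adding (7) gives

$$w\cdot x+w'\cdot y+z\le{\rm opt}+(2b+6)\tau\le{\rm opt}+\varepsilon .$$

As F is continuous and X is compact, $\hat F$ is the infimum of the affine majorants of F. Since $w,w'$ were arbitrary, $z\le\hat F(x,y)+\varepsilon$.

*Size.* There are $O(\Delta^{-\rho})$ cells for each scale. If a copy of j joins c to $c'$, the grid vector from c to $c'$ has bounded norm and lies within $\sqrt\rho\,\Delta$ of some $s_j(y)$. In a pure instance there are $O(1)$ such vectors.

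In general, cut $C_j$ at a maximiser of each $f_{hj}$. On each of the at most $k+1$ pieces, all coordinates of $s_j$ are monotone. The part of such a curve inside a bounded axis-parallel box of $\mathbb R^{2k}$ is connected and has bounded length. Hence there are $O(1/\Delta)$ such vectors. Each copy contributes $O(1)$ to the size. □

**Remark 1** One need not know $F^*$. Any upper bound can take its place, in both the construction and the error bound.

### 3.4 Integer denominators

Call an instance *U-integral* if the $\sigma_h$ and $g_{hj}$ are integer constants and $g_h\le U$ on X for all h. Dynamic programming [15] handles this case exactly.

**Proposition 2** *Every U-integral instance has an exact formulation of size $O(nU^{2k})$.*

**Proof.** Take a node $(v,p,g)$ for each v and all $p,g\in\{1,\dots,U\}^k$. Here p is the vector of running denominators and g is its final value. For each arc $j=(v,v')$, add a copy e from $(v,p,g)$ to $(v',p+(g_{hj})_h,g)$ whenever that node exists, and impose

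$$\varphi_e\ge0,\qquad y_e\in\varphi_eC_j,\qquad z_e\le\varphi_e\sum_hf_{hj}(y_e/\varphi_e)/g_h .$$

Send one unit of flow from the nodes $({\rm source},\sigma,g)$ to the nodes $({\rm sink},g,g)$. Obtain x, y and z by summing over copies.

Every $(x,y,z)$ with $(x,y)\in X$ and $z\le F(x,y)$ is feasible. Conversely, decompose a feasible flow into paths, and use the value $y_e/\varphi_e$ on each copy e. This writes $(x,y)$ as a convex combination of points of X whose average F-value is at least z. □

## 4 An Auxiliary Lower Bound

Fix $m\ge4$, and write $[q]=\{0,\dots,q-1\}$. For $a\in[q]^m$, let $v(a)$ be the 0-1 vector with an entry for each 4-element set $T\subseteq\{1,\dots,m\}$ and each assignment in $[q]^T$. The entry is 1 when the assignment agrees with a. Let $\mathcal M_q$ be the convex hull of these $q^m$ vectors.

We show that $\mathcal M_q$ cannot be approximated by a formulation much smaller than its list of vertices. Subsection 4.1 finds a suitable non-negative function, and Subsection 4.2 turns it into a bound on size. All expectations are with respect to uniform distributions.

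### 4.1 A function that is not a sum of squares

Regard $\mathbb G=\mathbb Q^{16}$ as the set of pairs $(u,v)$, where u and v each consist of two rational quaternions. Let

$$N(u,v)=|u|^2|v|^2-|\bar u_1v_1+\bar u_2v_2|^2 .$$

This quartic form is non-zero, and it is non-negative by the Cauchy–Schwarz inequality. (Such forms are a known source of examples concerning sums of squares; see [20].) It vanishes on the set $\mathcal V$ of pairs $(u,uw)$, where w is a rational quaternion.

**Lemma 3** *No non-zero complex polynomial of degree at most two vanishes on $\mathcal V$.*

**Proof.** The set $\mathcal V$ is invariant under separate non-zero rational scalings of u and v. So each bihomogeneous part of such a polynomial vanishes on $\mathcal V$. A part involving only u or only v is zero, because $(u,u)\in\mathcal V$.

The remaining part is a bilinear form β with $\beta(u,uw)=0$. Polarisation gives $\beta(u,vw)=-\beta(v,uw)$. The case $w=1$ shows that β is skew-symmetric, so $\beta(u,vw)=\beta(uw,v)$. Hence

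$$\beta(u,vww')=\beta(uw',vw)=\beta(uw'w,v)=\beta(u,vw'w).$$

Taking $w,w'$ to be anticommuting units gives $\beta=0$. □

Let $f(\omega)=N(\omega_1+\dots+\omega_m)$ for $\omega\in\mathbb G^m$. For a finite set $\Omega\subset\mathbb G$, let $\mathcal W$ be the span of the real functions on $\Omega^m$ that ignore at least one of the m arguments.

**Lemma 4** *There are a finite set Ω and a function $D:\Omega^m\to\mathbb R$ such that $\mathbb E[Df]<0$ and $\mathbb E[Dp^2]\ge0$ for all $p\in\mathcal W$.*

**Proof.** The sums of squares of members of $\mathcal W$ form a closed convex cone. By separation, it suffices to find Ω for which f lies outside this cone. Suppose that there is none.

*Step 1: an invariant kernel.* Let $T^i_t$ translate the i-th argument by t. Every function that ignores an argument satisfies

$$\prod_{i=1}^m(T^i_{t_i}-1)\,p=0\qquad(t_1,\dots,t_m\in\mathbb G) \tag{10}$$

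wherever the left-hand side is defined. A representation $f=\sum p^2$ gives a psd kernel $\Gamma(\omega,\omega')=\sum p(\omega)p(\omega')$. It has diagonal f, satisfies (10) in ω, and obeys $\Gamma(\omega,\omega')^2\le f(\omega)f(\omega')$. Let Ω increase to the countable set $\mathbb G$. A diagonal subsequence gives a kernel on $\mathbb G^m$ with the same properties.

Such kernels form a convex set that is compact under pointwise convergence. This set is preserved by translating both arguments by any element of $\mathbb G_0=\{t\in\mathbb G^m:\sum_it_i=0\}$. By the Markov–Kakutani fixed point theorem, we may assume that Γ is invariant under these translations.

*Step 2: reduction to scalar functions.* Write $\Gamma(\omega,\omega')=\langle p(\omega),p(\omega')\rangle$, where the vectors $p(\omega)$ span a dense subspace of a separable complex Hilbert space. Then p satisfies (10), and the maps $p(\omega)\mapsto p(\omega+t)$ define a unitary representation of $\mathbb G_0$. By the spectral theorem, we may take the Hilbert space to be an $L^2$ space on which these commuting unitaries act by multiplication.

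Only countably many conditions are involved. So, at almost every point of the measure space, evaluating p gives a function $\pi:\mathbb G^m\to\mathbb C$ with the following properties, where $\phi(s)=\pi(s,0,\dots,0)$.

- π satisfies (10).
- $\pi(\omega+t)=\chi_0(t)\pi(\omega)$ for all $t\in\mathbb G_0$, for some unitary character $\chi_0$.
- φ vanishes on $\mathcal V$.
- $\sum_{\lambda\ge1}|\phi(\lambda s)|^2\lambda^{-6}<\infty$ for all $s\in\mathbb G$.

The last two hold because the integral of $|\phi(s)|^2$ is $N(s)$, and $N(\lambda s)=\lambda^4N(s)$. We show that these properties force $\phi=0$, which contradicts $N\ne0$.

*Step 3: the form of φ.* For $i\ge2$, let $\chi_i(t)$ be the value of $\chi_0$ at the vector with $-t$ in position 1, t in position i and zeros elsewhere. Let $\chi_1=1$. Then $\pi(\omega)=\phi(\sum_i\omega_i)\prod_i\chi_i(\omega_i)$, and (10) gives

$$\prod_i(\chi_i(t_i)T_{t_i}-1)\,\phi=0,$$

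where $T_t$ is translation on $\mathbb G$.

Let χ range over the distinct characters among the $\chi_i$. The elements $\chi(t)T_t-1$ generate a maximal ideal $\mathfrak m_\chi$ of the group algebra $\mathbb C[\mathbb G]$. These ideals are distinct, and the product of their m-th powers annihilates φ. By the Chinese remainder theorem, $\phi=\sum_\chi\phi_\chi$ with $\mathfrak m_\chi^m\phi_\chi=0$.

All m-fold differences of $P_\chi=\chi\phi_\chi$ vanish. So $P_\chi$ is a polynomial on each lattice $\mathbb Z^{16}/r!$, and hence on $\mathbb G$. Thus $\phi=\sum_\chi\bar\chi P_\chi$ for polynomials $P_\chi$.

*Step 4: the polynomials vanish.* For $\chi\ne\chi'$, the points s for which χ and $\chi'$ agree on the line $\mathbb Qs$ form a proper subspace of $\mathbb G$. Call s *generic* if it lies in none of these finitely many subspaces. For generic s and a suitable positive integer r, the characters take distinct values at $s'=s/r$.

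Suppose that the polynomials $\lambda\mapsto P_\chi(\lambda s')$ are not all zero, and let e be their largest degree. The Cesàro means of $|\phi(\lambda s')|^2\lambda^{-2e}$ tend to the sum of the squared moduli of their coefficients of $\lambda^e$, which is positive. By Step 2, it follows that $e\le2$ and $s\notin\mathcal V$.

The homogeneous parts of $P_\chi$ of degree above two therefore vanish at all generic points, and so identically. Moreover, $P_\chi$ vanishes at the generic points of $\mathcal V$. Multiply $P_\chi$ by non-zero linear forms, one vanishing on each exceptional subspace, and substitute $(u,uw)$. The result is the zero polynomial in u and w. By Lemma 3, none of the linear factors becomes zero. So $P_\chi$ vanishes on $\mathcal V$, and Lemma 3 gives $P_\chi=0$. □

### 4.2 From sums of squares to formulations

Fix Ω and D from Lemma 4. Rescale so that $0\le f\le1$ and $|D|\le1$ on $\Omega^m$, and write $\mathbb E[Df]=-4\gamma$, where $0<\gamma\le1/4$. Let ξ range over the $m\times q$ arrays with entries in Ω. For $a\in[q]^m$, put $\xi_a=(\xi_{1,a_1},\dots,\xi_{m,a_m})$. The next lemma is a sharpened form of the argument in [12].

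**Lemma 5** *Let $P_a$ and $Q_\xi$ be psd matrices of order R such that $\mathbb E_a|\operatorname{tr}(P_aQ_\xi)-f(\xi_a)|\le\gamma$ for every ξ. Then $R\ge c_0(q/\log q)^m$, where $c_0>0$ depends only on m.*

**Proof.** After restricting to the range of $\mathbb E_aP_a$ and changing basis, we may assume that $\mathbb E_aP_a=I$. Then $\operatorname{tr}Q_\xi\le2$. By Markov's inequality, the set $\mathcal A=\{a:\operatorname{tr}P_a\le4R\}$ has probability at least 3/4. Let

$$Z_\xi=\mathbb E_a[1_{\mathcal A}(a)D(\xi_a)P_a].$$

Its eigenvalues lie in $[-1,1]$, and $\mathbb E_\xi\operatorname{tr}(Z_\xi Q_\xi)\le-3\gamma+\gamma=-2\gamma$. So the negative part of its least eigenvalue has mean at least γ. That eigenvalue is therefore at most $-\gamma/2$ with probability at least $\gamma/2$.

Put $Y=(I-Z_\xi)^r$ and $\Theta=\mathbb E\operatorname{tr}Y^2$. Then $\Theta\ge(\gamma/2)(1+\gamma/2)^{2r}$. The eigenvalues of $Z_\xi$ above $-\gamma/4$ contribute at most $R(1+\gamma/4)^{2r}$ to Θ. Choose $r=O(\log2R)$ so that this is at most $\gamma\Theta/16$. Then

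$$\mathbb E_a\mathbb E_\xi\big[1_{\mathcal A}(a)D(\xi_a)\|P_a^{1/2}Y\|^2\big]=\mathbb E\operatorname{tr}(Z_\xi Y^2)\le-\gamma\Theta/8, \tag{11}$$

where $\|\cdot\|$ is the Frobenius norm.

Take the orthogonal (Efron–Stein) decomposition $Y=\sum_SY_S$, indexed by sets S of positions in the array [17, Section 8.3]. Each term in the expansion of Y depends on at most r positions in each row. So $Y_S=0$ unless S has at most r positions in each row.

For given a, let $Y''$ be the sum of the $Y_S$ for which S contains all m positions $(i,a_i)$, and let $Y'=Y-Y''$. If the other positions are fixed, the entries of $P_a^{1/2}Y'$ belong to $\mathcal W$ as functions of $\xi_a$. Hence

$$\mathbb E_\xi\big[D(\xi_a)\|P_a^{1/2}Y'\|^2\big]\ge0 .$$

By orthogonality, $\mathbb E\|P_a^{1/2}Y'\|^2\le\mathbb E\|P_a^{1/2}Y\|^2=\Theta$, where the expectations are over a and ξ. Each non-zero $Y_S$ occurs in $Y''$ with probability at most $(r/q)^m$, so

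$$\mathbb E\big[1_{\mathcal A}(a)\|P_a^{1/2}Y''\|^2\big]\le4R(r/q)^m\Theta .$$

Now $\|P_a^{1/2}Y\|^2-\|P_a^{1/2}Y'\|^2=\langle P_a^{1/2}Y'',P_a^{1/2}(Y+Y')\rangle$. By Cauchy–Schwarz, the left-hand side of (11) is at least $-4\Theta\sqrt{R(r/q)^m}$. Thus $Rr^m\ge\gamma^2q^m/1024$. Either $R\ge q^m$ or $r=O(\log q)$, and the result follows. □

**Proposition 3** *There are $\eta,c_1>0$, depending only on m and d, with the following property for all $q\ge2$. If K contains $\mathcal M_q$ and lies within $\ell_1$-distance η of it, then every formulation of K has size at least $c_1(q/\log q)^m$.*

**Proof.** Since f is a quartic polynomial, it is a sum of functions of four of its arguments. So, for each ξ, there is a linear function $L_\xi$ with $L_\xi(v(a))=f(\xi_a)$ for all a, whose coefficients are bounded in terms of m. For small enough η, we have $L_\xi+\gamma/2\ge0$ on K.

Take a formulation of size R, and factorise as in [7]. In detail, write each constraint of the first kind with a closed convex cone in $\mathbb R^{d+1}$. Replace every cone by its smallest face containing the image of the feasible set. A face of a psd cone is a psd cone of no larger order. A relative interior point of the feasible set now maps into the relative interior of every cone, so conic duality applies. Evaluate the dual certificate for $L_\xi+\gamma/2\ge0$ at a feasible point above each $v(a)$. This gives

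$$f(\xi_a)+\gamma/2=\sum_lM_l(a,\xi),$$

with one term for each constraint and one for a non-negative constant. A psd constraint gives a term $\operatorname{tr}(P_aQ_\xi)$ of no larger order. Every other $M_l$ is non-negative and has rank at most $d+1$.

Consider a term of the latter kind. The functions $M_l(\cdot,\xi)$ lie in a space of dimension at most $d+1$, which we equip with the norm $\mathbb E_a|\cdot|$. Normalise the non-zero ones, and choose a maximal $(\gamma/4)$-separated subfamily. By a volume bound, it has at most $\nu=(1+8/\gamma)^{d+1}$ members. Replace each $M_l(\cdot,\xi)$ by its norm times the member nearest to its normalisation. The result is a sum of at most ν non-negative matrices of rank one.

For each ξ the norms sum to at most 2, so the total change has norm at most $\gamma/2$. Block-diagonal matrices of order at most $\nu(R+1)$ now satisfy the hypothesis of Lemma 5. □

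## 5 Lower Bounds for the Concave Envelope

We now embed $\mathcal M_q$ in the envelope. The point of the construction, in Subsection 5.1, is that every digit of a denominator does two jobs. It checks that the copies of one variable agree, and it announces the value of a second variable to the numerators. The theorems follow in Subsection 5.2.

### 5.1 The instances

Fix $\ell\ge2$ and let $m=2k\ell$. Name the coordinates of $a\in[q]^m$ as $\alpha_{hp}$ and $\beta_{hp}$, for $h=1,\dots,k$ and $p=0,\dots,\ell-1$. In this subsection, constants depend only on k, ℓ and d.

The digraph is a series of *blocks*, one for each set T of coordinates with $|T|\in\{1,4\}$. Let $b_0$ be the number of blocks. Block T has one *option* for each assignment in $[q]^T$. The options are parallel paths of k arcs, and the h-th arc contributes only to ratio h. Thus $n=O(q^4)$ and $b=kb_0$.

A source–sink path chooses one option in each block. Let $a_i^*$ be the value that block $\{i\}$ gives to coordinate i. Let $a_i^T$ be the value given to it by a 4-element block $T\ni i$, of which there are $\mu=\binom{m-1}3$. The path is *consistent* if $a_i^T=a_i^*$ for all such i and T.

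Put $Q=(2\mu+1)q$, $\sigma_h=\sigma=Q^\ell$ and $U=2\sigma$. The denominators are

$$g_h=\sigma+\sum_{p=0}^{\ell-1}Q^p\Big(\beta^*_{hp}+\sum_T\alpha^T_{hp}+\mu\,(q-\alpha^*_{hp})\Big). \tag{12}$$

Each summand in the bracket is determined by a single option, so (12) defines non-negative integers $g_{hj}$. The bracket lies in $\{0,\dots,Q-1\}$, so it is the p-th digit of $g_h$ in base Q. In particular, $\sigma\le g_h<U$. The instance is U-integral, with $\Lambda=1$.

Let j be the h-th arc of an option in block T. Say that j *accepts* an integer $g\in[\sigma,U)$ if, for every coordinate $\beta_{hp}$ in T, the p-th digit of g equals $\mu q$ plus the value that the option gives to $\beta_{hp}$. Let $\psi_j$ be the piecewise-linear interpolant of $y^2$ at 0, U and the accepted integers. Set $C_j=[0,U]$ and

$$f_{hj}(y)=2U\,(g_{hj}+\sigma/b_0)-\psi_j(y)/b_0 .$$

This is concave, and it is non-negative because $\psi_j\le U^2=2U\sigma$. If $J_h$ is the set of h-th arcs on the path, then

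$$F=2kU-\frac1{b_0}\sum_h\sum_{j\in J_h}\frac{\psi_j(y_j)}{g_h}\le2kU .$$

**Lemma 6** *Let $\lambda=1/(2b_0Um\mu q^2)$. There is an affine function H with $H\ge F$ on X, such that every consistent path has a y with $H=F$, and every inconsistent path has $H\ge F+\lambda$ for all y.*

**Proof.** The function $H_1=2kU+\sum_hg_h-(2/b_0)\sum_jy_j$ is affine in $(x,y)$, and

$$H_1-F=\frac1{b_0}\sum_h\sum_{j\in J_h}\frac{g_h^2-2g_hy_j+\psi_j(y_j)}{g_h}.$$

Each numerator is piecewise linear in $y_j$ and equals $(g_h-y_j)^2$ at the interpolation points. Its minimum is therefore zero if j accepts $g_h$, and at least 1 otherwise.

Define also

$$H_2=\sum_{h,p}\sum_T\big((\alpha^T_{hp})^2-(\alpha^*_{hp})^2\big).$$

This is linear in x, and $|H_2|\le m\mu q^2$. Let $H=H_1+\lambda H_2$. There are two cases.

*Case 1:* some arc of the path does not accept its denominator. Then $H-F\ge1/(b_0U)-1/(2b_0U)\ge\lambda$.

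*Case 2:* all arcs accept. Acceptance in block $\{\beta_{hp}\}$, together with (12), gives $\sum_T\alpha^T_{hp}=\mu\alpha^*_{hp}$. Hence

$$H_2=\sum_{h,p}\sum_T(\alpha^T_{hp}-\alpha^*_{hp})^2\ge0 .$$

Acceptance in the other blocks gives $\beta^T_{hp}=\beta^*_{hp}$. So $H_2\ge1$ unless the path is consistent.

Finally, on a consistent path the p-th digit of $g_h$ is $\mu q+\beta^*_{hp}$. All arcs accept and $H_2=0$. Setting $y_j=g_h$ for $j\in J_h$ gives $H=F$. □

**Proposition 4** *There are constants $c_2,c_3>0$ such that, if $0\le\varepsilon\le c_2q^{-2\ell-2}$, every ε-formulation of this instance has size at least $c_3(q/\log q)^m$.*

**Proof.** Add the inequality $z\ge H(x,y)$ to the formulation. Let K be the projection of the resulting set onto the indicators of the options in the 4-element blocks. By Lemma 6, K contains every $v(a)$, and hence $\mathcal M_q$.

Conversely, take a feasible $(x,y,z)$. Write $(x,y)$ as a convex combination of points of X whose average F-value is $\hat F(x,y)$. Since $H(x,y)\le z\le\hat F(x,y)+\varepsilon F^*$, the average of $H-F$ is at most $\varepsilon F^*$. So the inconsistent paths have total weight at most $\varepsilon F^*/\lambda$.

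The projection is thus within $\ell_1$-distance $2b_0\varepsilon F^*/\lambda$ of $\mathcal M_q$. This distance is $O(\varepsilon U^2q^2)=O(\varepsilon q^{2\ell+2})$. For small $c_2$, Proposition 3 applies. □

### 5.2 The optimal exponents

**Theorem 2** *Fix k, d and $\delta>0$. There is a constant C such that, for arbitrarily large U, some U-integral instance with $n\le U^\delta$ has no exact formulation of size less than $U^{2k}/(\log U)^C$.*

**Proof.** Choose $\ell>\max\{2,4/\delta\}$ and let q grow. Since U is a constant multiple of $q^\ell$, we have $n=O(U^{4/\ell})$, and $q^m$ is a constant multiple of $U^{2k}$. Apply Proposition 4 with $\varepsilon=0$. □

So the exponent in Proposition 2 cannot be lowered, even at the cost of any polynomial factor in n. By comparison, k knapsack constraints with non-negative integer data and right-hand sides at most U need size only $O(nU^k)$ [15]. In this sense a denominator costs as much as two knapsack constraints. For $k=1$, the hard instances have only multiple-choice constraints.

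**Theorem 3** *Fix k, d and $\delta>0$. For every sufficiently small $\varepsilon>0$, there are instances of the following kinds, each with $\Lambda=1$ and with b independent of ε.*

*(i) An instance with $n\le\varepsilon^{-\delta}$, all of whose ε-formulations have size at least $\varepsilon^{-k+\delta}$.*

*(ii) A pure instance with $n\le\varepsilon^{-1/2-\delta}$, all of whose ε-formulations have size at least $\varepsilon^{-k+\delta}$.*

*(iii) A pure instance with $f_{hj}=g_{hj}$ and $n\le\varepsilon^{-\delta}$, all of whose ε-formulations have size at least $\varepsilon^{-k/2+\delta}$.*

**Proof.** (i) Take $q=\lfloor(c_2/\varepsilon)^{1/(2\ell+2)}\rfloor$ in Proposition 4. Then $n=O(\varepsilon^{-2/(\ell+1)})$, and $q^m$ has order $\varepsilon^{-k\ell/(\ell+1)}$. Choose ℓ large.

(ii) Replace each arc by $U+1$ parallel arcs, on which $y_j$ is fixed to $0,1,\dots,U$. The equality case of Lemma 6 uses only integer values of y. So Lemma 6 and Proposition 4 still hold, the indicator of an option now being a sum of arc variables. We have $n=O(q^{\ell+4})$, which is at most $\varepsilon^{-1/2-\delta}$ for large ℓ and small ε.

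(iii) Take $\ell\ge4$ and $m=k\ell$, and keep only the coordinates $\alpha_{hp}$. Delete $\beta^*_{hp}$ from (12), and set $C_j=\{0\}$ and $f_{hj}=g_{hj}$. Then $F=\sum_h(1-\sigma/g_h)\le k$. Let $\bar g=\sigma+\mu q\sum_pQ^p$, and let $H_1$ be the tangent to F, as a function of g, at $(\bar g,\dots,\bar g)$. Then

$$H_1-F=\sum_h\frac{\sigma(g_h-\bar g)^2}{g_h\bar g^2}.$$

This is zero if $\sum_T\alpha^T_{hp}=\mu\alpha^*_{hp}$ for all h and p, and at least $1/(2U^2)$ otherwise. The conclusion of Lemma 6 therefore holds for $H=H_1+\lambda H_2$, with $\lambda=1/(4U^2m\mu q^2)$. Once more $F^*/\lambda=O(q^{2\ell+2})$, so the proof of Proposition 4 applies. Choose q and ℓ as in (i). Now $q^m$ has order $\varepsilon^{-k\ell/(2\ell+2)}$. □

Theorems 1 and 3 locate the best possible exponent of $1/\varepsilon$ as follows. In the second row, $\rho\le k$.

| Instances | Permitted dependence on n | Lower bound | Upper bound |
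|---|---|---|---|
| All | polynomial | $k$ | $k+1/2$ |
| Pure, with $f_{hj}=g_{hj}$ | polynomial | $k/2$ | $k/2$ |
| Pure | linear, for fixed b | $k-1/2$ | $k$ |

## 6 Application to OFDMA Systems

In the model of [13], each subcarrier in a set I serves at most one user in a set J. Subcarrier i turns power $p\in[0,P-\sigma]$ into a data rate $B_i\log_2(1+p/N_i)$. The objective is the total rate divided by the total power, which includes a fixed system power σ.

This is an instance of (1) with $k=1$. Each subcarrier is a bundle of $|J|+1$ parallel arcs, one for each user and one for leaving it idle. Thus $b=|I|$ and $\Lambda\le1+\log_2(|I|P/\sigma)$, and Theorem 1 gives the following.

**Corollary 1** *For $0<\varepsilon\le1$, the energy efficiency function, over the assignment constraints and the power limits of the individual subcarriers, has an ε-formulation of size*

$$O\big(|I|\,|J|\,(|I|/\varepsilon)^{3/2}\log(2|I|P/\sigma)\big).$$

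The formulation can be solved with ordinary perspective cuts. Its guarantee holds simultaneously for all linear charges on assignments and powers, and the rate functions may depend on the user. The total power budget and the user demands of [13] can be added as side constraints. The relaxation then remains valid, but the guarantee still refers to the envelope taken without them. Our lower bounds do not use Shannon rate functions, and we do not claim them for this special case.

## 7 Concluding Remarks

For a fixed number of ratios of the form (1), the whole objective can be convexified to accuracy ε at polynomial cost. A free starting point allows a grid spacing of order $\sqrt\varepsilon$, and the resulting exponent is within 1/2 of the best that any formulation in the sense of Definition 1 can achieve. For exact formulations of U-integral instances, the exponent is precisely 2k.

We have not closed the gap of 1/2 in the first and third rows of the table. We also do not know whether Theorem 2 holds for pure instances. The constants in the lower bounds come from a compactness argument and are not explicit. Finally, we have not tested the formulation computationally; its network structure suggests generating the copies of the arcs as they are needed.
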